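# On the dominance margin needed for a singularly perturbed system to be monotone with respect to a cone of rank $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a singularly perturbed system with $n_r$ slow and $n_f$ fast variables, a convex state-space, and a bounded Jacobian. Suppose that the Jacobian satisfies two matrix inequalities: $p$-dominance of the reduced model and contraction of the fast dynamics. We determine the worst-case dominance margin needed for monotonicity, for every small $\varepsilon$, with respect to a state-independent cone of rank $p$. The margin is measured by a ratio $\rho$ that compares it with the variation of the two decoupling matrices.

If $\rho>1$, there is an explicit matrix cone. If the inequalities hold on a convex set containing the Jacobians, then a cone of rank $p$ exists for $\rho>(1+\sin\phi)/2$, where $\phi$ is the sector angle of the fast Jacobian, and for every $\rho>0$ when $n_f=1$. For $1\le p<n_r$ both constants are sharp, the second for $n_f\ge2$. Below them we construct smooth systems that, for all small $\varepsilon$, preserve no cone of rank less than $n_r$. If also $n_r\ge3$, then convexity does not lower the threshold $1$ for matrix cones, or for any other fixed semialgebraic family of cones.

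## I. Introduction

A flow that preserves the ordering induced by a convex cone has a restricted asymptotic behavior, as in Hirsch's generic convergence theorem [2]. Cones of higher rank [3], [4] extend this theory to systems that may oscillate.

As in [1], a set $K\subseteq\mathbb R^n$ is a *cone of rank $k$*, or *$k$-cone*, if it is closed, has a non-empty interior, is invariant under multiplication by real scalars, and the largest dimension of a linear subspace in $K$ is $k$. If $Q$ is symmetric and non-singular with $k\ge1$ negative eigenvalues, then $\{y:y^{\mathsf T}Qy\le0\}$ is a $k$-cone, called a *matrix cone*. A flow $\Phi$ is *monotone* with respect to (w.r.t.) $K$ if
$$y_1-y_2\in K\implies \Phi_t(y_1)-\Phi_t(y_2)\in K\quad\text{for all }t\ge0 .$$
It is *strongly monotone* if, moreover, the last difference lies in $\operatorname{int}K$ when $y_1\ne y_2$ and $t>0$.

The smaller the rank, the more useful the cone. Smith [5] proved a Poincaré–Bendixson theorem using matrix 2-cones. Sanchez [6] and Feng, Wang and Wu [7] obtained versions for general 2-cones. Forni and Sepulchre [8] built a theory of *$p$-dominant* systems on the linear matrix inequality (LMI) that certifies a matrix cone of rank $p$.

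This paper concerns the singularly perturbed system
$$\dot x=f(x,z),\qquad \varepsilon\dot z=g(x,z),\qquad x\in\mathbb R^{n_r},\ z\in\mathbb R^{n_f}.\tag{1}$$
Wang and Sontag [9], and Niu and Xie [10], used the slow manifold to transfer generic asymptotic properties from a monotone reduced model to (1). They do not provide a cone for (1) itself.

Ofir, Lorenzetti and Margaliot [1] proposed such a cone. Their Theorem 10 states that a $p$-dominance LMI for the reduced model and a contraction LMI for the fast dynamics make (1) $p$-dominant w.r.t. a constant block-diagonal matrix. The proof verifies dominance after a time-varying change of coordinates, so the resulting cone moves in the original coordinates. We show that the statement needs a further hypothesis, whatever constant cone is used.

We find the optimal hypothesis in terms of a *relative margin* $\rho$, defined in (4). It compares the margin in the dominance LMI with the variation of $f_zg_z^{-1}$ and $g_z^{-1}g_x$. Our cones may depend on $\varepsilon$, but not on the state or on time. For $n_r\ge3$ and $1\le p<n_r$, the thresholds for $\rho$ are as follows, where $\phi$ is the sector angle of $-g_z$.

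| The two LMIs hold | Matrix cones | All cones, $n_f=1$ | All cones, $n_f\ge2$ |
|---|---|---|---|
| at every Jacobian | $1$ | $1$ | $1$ |
| on a convex set containing the Jacobians | $1$ | $0$ | $(1+\sin\phi)/2$ |

Above a threshold, every system in the class is strongly monotone w.r.t. a $p$-cone of the stated type for each small $\varepsilon$. Below it, some smooth system on a compact convex state-space preserves no cone of that type with rank less than $n_r$, for any small $\varepsilon$. This is the largest possible loss, since rank $n_r$ is always available. The last two columns also hold for $n_r=2$. The lower bound in the first column holds for every fixed semialgebraic family of cones. We do not settle the cases of equality.

The closest related results concern singularly perturbed switched linear systems. Malloci, Daafouz and Iung [11] observed that stability of the slow and fast systems is insufficient under arbitrary switching, and gave quadratic sufficient conditions. El Hachemi, Sigalotti and Daafouz [12] treated the planar case. Chitour, Haidar, Mason and Sigalotti [13] bounded the limiting Lyapunov exponent from both sides. Their lower bound uses switching at rate $1/\varepsilon$, and so does our Theorem 7(b). Lyapunov functions of bounded complexity are known to be insufficient for switched systems [14], [15]. Theorem 12 finds the exact cost of such a restriction in the present problem. To our knowledge, the thresholds above and the contrast between one and two fast variables are new.

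Section II fixes the setting and collects three tools. Section III proves the results and ends with an example, and Section IV lists what remains open.

We write $n:=n_r+n_f$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\operatorname{conv}$ for the convex hull. A vector $y\in\mathbb R^n$ is split as $(v,w)\in\mathbb R^{n_r}\times\mathbb R^{n_f}$.

## II. Preliminaries

### A. The Relative Margin

Throughout, $f$ and $g$ are $C^1$ near a closed convex state-space $\Omega\subseteq\mathbb R^n$. This set has a non-empty interior and is forward invariant for every $\varepsilon>0$. For
$$J=\begin{bmatrix}A&B\\C&D\end{bmatrix}\in\mathbb R^{n\times n},$$
let $J^\varepsilon:=\operatorname{diag}(I_{n_r},\varepsilon^{-1}I_{n_f})J$. When $D$ is invertible, let
$$H:=BD^{-1},\quad L:=D^{-1}C,\quad A_0:=A-BL,\quad E:=-D^{-1},\quad S:=\tfrac12(E+E^{\mathsf T}).$$

**Assumption 1.** The Jacobians of $(f,g)$ on $\Omega$ lie in a compact set $\mathcal J$. There are a symmetric non-singular matrix $P$ with exactly $p\ge1$ negative eigenvalues, and numbers $\lambda\ge0$ and $\mu>0$, such that every $J\in\mathcal J$ satisfies
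$$D+D^{\mathsf T}\prec0,\qquad PA_0+A_0^{\mathsf T}P\preceq-2\lambda P-2\mu I .\tag{2}$$

These are the LMIs of [1, Theorem 10], with the fast coordinates scaled so that the contraction metric is Euclidean.

By compactness, there are $\alpha,\beta,\kappa>0$, an angle $\phi\in[0,\pi/2)$, and constant matrices $\bar H,\bar L$ such that on $\mathcal J$,
$$\begin{gathered}\|P(H-\bar H)\|\le\beta,\qquad \|L-\bar L\|\le\kappa,\\ S\succeq\alpha I,\qquad \|S^{-1/2}(E-S)S^{-1/2}\|\le\tan\phi .\end{gathered}\tag{3}$$
For any such choice, we say that the system has *sector angle* $\phi$ and *relative margin*
$$\rho:=\frac{\alpha\mu}{\beta\kappa}.\tag{4}$$
One can take $\phi=0$ exactly when every $D$ is symmetric, as for gradient fast dynamics. If $H$ or $L$ is constant, then $\rho$ can be taken arbitrarily large.

Given $J\in\mathcal J$ and $y=(v,w)$, put
$$\xi:=Cv+Dw,\quad a:=v^{\mathsf T}P(A_0+\lambda I)v,\quad b:=H^{\mathsf T}Pv,\quad c:=-Lv .$$
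Direct substitution and (2) give
$$w=c-E\xi,\qquad v^{\mathsf T}P(Av+Bw+\lambda v)=a+b^{\mathsf T}\xi,\qquad a\le-\mu|v|^2 .\tag{5}$$

### B. Cones and Linear Time-Varying Systems

Averaging the Jacobian along a segment shows that the difference of two solutions of (1) satisfies
$$\dot y=J^\varepsilon(t)y,\tag{6}$$
where $J(\cdot)$ is continuous with values in $\operatorname{conv}\mathcal J$.

The first tool adds a term of order $\varepsilon$ to the slow quadratic form. This idea is familiar from composite Lyapunov functions [16] and perturbed test functions [17]. The gradient $\nabla_wW$ below acts as the multiplier in Finsler's lemma.

**Lemma 2.** *Let Assumption 1 hold. Let $W:\mathbb R^n\to\mathbb R$ be locally Lipschitz, with $\nabla_wW$ continuous and $W(sy)=s^2W(y)$ for all $s\in\mathbb R$. Suppose that*
$$\Psi(J,y):=v^{\mathsf T}P(Av+Bw+\lambda v)+\nabla_wW(y)^{\mathsf T}(Cv+Dw)<0\tag{7}$$
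*for all $J\in\mathcal J$ and $y\ne0$. Put $V(y):=\frac12v^{\mathsf T}Pv+\varepsilon W(y)$. Then, for all small $\varepsilon>0$, the set $\{V\le0\}$ is a $p$-cone and (1) is strongly monotone w.r.t. it.*

*Proof.* The function $\Psi$ is continuous, affine in $J$, and homogeneous of degree two in $y$. Hence $\Psi\le-2\sigma|y|^2$ on $\operatorname{conv}\mathcal J$ for some $\sigma>0$. The Lipschitz constant of $W$ on $\{|y|\le r\}$ is $O(r)$, and $|\dot v|=O(|y|)$ along (6). Thus $\dot W=\nabla_wW^{\mathsf T}\dot w+O(|y|^2)$ almost everywhere, uniformly in $\varepsilon$. For small $\varepsilon$,
$$\dot V+2\lambda V=\Psi+O(\varepsilon)|y|^2\le-\sigma|y|^2 .\tag{8}$$
So $e^{2\lambda t}V(y(t))$ strictly decreases along non-zero solutions, which gives strong monotonicity.

It remains to find the rank. By (7) with $v=0$, the function $W(0,e^{Dt}w)$ strictly decreases to zero when $w\neq0$. Hence $W(0,w)>0$.

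Let $X_-$ and $X_+$ be the negative and positive spectral subspaces of $P$. For small $\varepsilon$, $V$ is negative on the unit sphere of $X_-\times\{0\}$. On the unit sphere of $X_+\times\mathbb R^{n_f}$, we have $W>0$ near $\{v=0\}$, and $v^{\mathsf T}Pv$ has a positive lower bound elsewhere. So $V$ is positive on this sphere for small $\varepsilon$. The first subspace has dimension $p$ and the second has codimension $p$, so the rank is $p$. ∎

**Lemma 3.** *Assign to each unit vector $u\in\mathbb R^d$ a non-empty convex set $\Gamma(u)\subseteq\mathbb R^l$. Suppose that $\Gamma(-u)=-\Gamma(u)$ and that the graph of $\Gamma$ is open in the product of the sphere with $\mathbb R^l$. Then there is a Lipschitz map $m:\mathbb R^d\to\mathbb R^l$ with $m(u)\in\Gamma(u)$ for unit $u$, and $m(sy)=sm(y)$ for all $s\in\mathbb R$.*

*Proof.* A point of $\Gamma(u)$ belongs to $\Gamma(u')$ for all $u'$ near $u$. A partition of unity therefore gives a smooth selection on the sphere. Take its odd part and extend it homogeneously. ∎

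Fix $\varepsilon$. We call $K$ *invariant under* a set $\mathcal M$ of matrices if $\exp(tJ^\varepsilon)K\subseteq K$ for all $J\in\mathcal M$ and $t\ge0$.

**Lemma 4.** *Let $K$ be a $k$-cone.*

*(i) If (1) is monotone w.r.t. $K$, then $K$ is invariant under the Jacobians of $(f,g)$ at interior points of $\Omega$.*

*(ii) If $K$ is invariant under $\mathcal M$, then it is forward invariant for (6) whenever $J(\cdot)$ is continuous with values in $\operatorname{conv}\mathcal M$.*

*Proof.* (i) Let $J$ be the Jacobian at $y_0\in\operatorname{int}\Omega$, and let $y\in K$. The quotient $(\Phi_t(y_0+sy)-\Phi_t(y_0))/s$ lies in $K$ for small $s\neq0$. Hence the derivative $\Phi_t'(y_0)=I+tJ^\varepsilon+o(t)$ maps $K$ into itself. So does $\lim_{j\to\infty}(\Phi'_{t/j}(y_0))^j=\exp(tJ^\varepsilon)$.

(ii) The Lie product formula gives invariance under $\operatorname{conv}\mathcal M$. Now approximate $J(\cdot)$ by step functions and use that $K$ is closed. ∎

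## III. Main results

### A. Margins That Guarantee a Cone of Rank $p$

**Theorem 5.** *Suppose that Assumption 1 and one of the following conditions hold:*

*(a) $\rho>1$;*

*(b) $\mathcal J$ is convex and $\rho>(1+\sin\phi)/2$;*

*(c) $\mathcal J$ is convex and $n_f=1$.*

*Then there is $\varepsilon^*>0$ such that for each $\varepsilon\in(0,\varepsilon^*)$, system (1) is strongly monotone w.r.t. a $p$-cone. In case (a), one can take the matrix cone*
$$\Big\{(v,w):\ v^{\mathsf T}Pv-2\varepsilon v^{\mathsf T}P\bar Hw+\varepsilon\frac\beta\kappa|w+\bar Lv|^2\le0\Big\}.\tag{9}$$

No bound on second derivatives is needed. In case (a), inequality (8) says that (1) is $p$-dominant with rate $\lambda$. This is the conclusion sought in [1], with a different matrix.

*Proof.* We construct $W$ as in Lemma 2. Let $\gamma:=\beta/\kappa$. If $\nabla_wW=\ell+\gamma w$, with $\ell$ depending only on $v$, then (5) gives
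$$\Psi=a+(b+\gamma c+\ell)^{\mathsf T}\xi-\gamma\,\xi^{\mathsf T}S\xi .\tag{10}$$

**Case (a).** Take $W=-v^{\mathsf T}P\bar Hw+\frac\gamma2|w+\bar Lv|^2$. Then
$$b+\gamma c+\ell=(H-\bar H)^{\mathsf T}Pv-\gamma(L-\bar L)v,$$
and this vector has norm at most $2\beta|v|$. Therefore
$$\Psi\le-\mu|v|^2+2\beta|v||\xi|-\gamma\alpha|\xi|^2 .$$
This form is negative-definite, because $\rho>1$ means $\beta^2<\mu\gamma\alpha$. Since $y\ne0$ implies $(v,\xi)\ne0$, condition (7) holds. By the proof of Lemma 2, the quadratic form $V$ has $p$ negative and $n-p$ positive eigenvalues.

**Case (b).** Fix a unit vector $v$. The maximum of (10) over $\xi$ is
$$G(J,\ell):=a+\frac1{4\gamma}(b+\gamma c+\ell)^{\mathsf T}S^{-1}(b+\gamma c+\ell),$$
and it is attained at $\xi=\nabla_\ell G(J,\ell)$. The function $\ell\mapsto\max_{J\in\mathcal J}G(J,\ell)$ is convex and coercive. We claim that its minimum $G_*$ satisfies
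$$G_*\le-\mu+\frac{1+\sin\phi}2\cdot\frac{\beta\kappa}\alpha .\tag{11}$$

At a minimizer, zero is a convex combination of the gradients $\nabla_\ell G(J,\ell)$ at matrices $J$ attaining the maximum. So there are $J_1,\dots,J_N\in\mathcal J$, weights $t_i>0$ with sum one, and vectors $\xi_i$ with $\sum t_i\xi_i=0$, such that
$$G_*=\bar a+\sum_it_i\big[(b_i+\gamma c_i)^{\mathsf T}\xi_i-\gamma\xi_i^{\mathsf T}S_i\xi_i\big],\qquad \bar a:=\sum_it_ia_i\le-\mu .\tag{12}$$
Here the subscript $i$ marks quantities computed from $J_i$.

Give $(\mathbb R^{n_f})^N$ the inner product $\langle\zeta,\zeta'\rangle=\sum t_i\zeta_i^{\mathsf T}\zeta_i'$, with norm $\|\cdot\|$. Let $\Pi$ be the orthogonal projection onto $X:=\{\zeta:\sum t_i\zeta_i=0\}$. It annihilates constant tuples, so $\hat b:=\Pi(b_i)_i$ and $\hat c:=\Pi(c_i)_i$ satisfy $\|\hat b\|\le\beta$ and $\|\hat c\|\le\kappa$.

Let $\hat E$ be the restriction of $\Pi\operatorname{diag}(E_i)$ to $X$, and let $\hat S$ be its symmetric part. By (3) and the Cauchy–Schwarz inequality, $\hat S\succeq\alpha I$ and
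$$|\langle\zeta,(\hat E-\hat S)\zeta'\rangle|\le\tan\phi\,\|\hat S^{1/2}\zeta\|\,\|\hat S^{1/2}\zeta'\|\qquad(\zeta,\zeta'\in X).$$
Thus $\hat E=\hat S^{1/2}(I+T)\hat S^{1/2}$, where $T$ is skew and $\|T\|\le\tan\phi$. Put $b':=\hat S^{-1/2}\hat b$ and $c':=\hat S^{-1/2}\hat c$. Since $(\xi_i)_i\in X$, completing the square in (12) yields
$$G_*\le\bar a+\frac1{4\gamma}\|b'+\gamma c'\|^2 .\tag{13}$$

We now use convexity to get a second bound on $\bar a$. The matrix $J_*:=\sum t_iJ_i$ lies in $\mathcal J$. Let $w_*:=-D_*^{-1}C_*v$ and $\zeta_i:=C_iv+D_iw_*$, so that $\zeta\in X$. By (5), $w_*=c_i-E_i\zeta_i$ for every $i$. Applying $\Pi$ gives $\hat E\zeta=\hat c$. Using (5) first for $J_*$ and then for each $J_i$, we obtain
$$-\mu\ge v^{\mathsf T}P(A_*v+B_*w_*+\lambda v)=\bar a+\langle\hat b,\zeta\rangle=\bar a+\langle b',(I+T)^{-1}c'\rangle .$$
Average this inequality with $\bar a\le-\mu$ and substitute in (13):
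$$G_*\le-\mu+\frac{\|b'\|^2}{4\gamma}+\frac{\gamma\|c'\|^2}4+\frac12\langle b',T(I+T)^{-1}c'\rangle .$$
As $T$ is skew, $\|(I+T)\zeta'\|^2=\|\zeta'\|^2+\|T\zeta'\|^2$ for all $\zeta'\in X$. Hence $\|T(I+T)^{-1}\|\le\sin\phi$. Together with $\|b'\|^2\le\beta^2/\alpha$ and $\|c'\|^2\le\kappa^2/\alpha$, this proves (11).

The right side of (11) is negative by hypothesis. So the sets $\Gamma(v):=\{\ell:\max_JG(J,\ell)<0\}$ satisfy the conditions of Lemma 3. Let $\ell(v)$ be the resulting selection, and take $W=\ell(v)^{\mathsf T}w+\frac\gamma2|w|^2$. Then (7) holds for $v\ne0$ by homogeneity. For $v=0$ and $w\neq0$, we have $\Psi=-\gamma\xi^{\mathsf T}S\xi<0$.

**Case (c).** Fix a unit vector $y=(v,w)$. The set
$$\big\{\big(Cv+Dw,\ v^{\mathsf T}P(Av+Bw+\lambda v)\big):J\in\mathcal J\big\}\subset\mathbb R^2$$
is compact and convex. It misses the ray $\{0\}\times[0,\infty)$. Indeed, $\xi=0$ forces $v\ne0$, and the second coordinate is then $a<0$ by (5).

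Strict separation gives $m\in\mathbb R$ and $m'\ge0$ such that $m\xi+m's<0$ at all points $(\xi,s)$ of this set. By compactness we may increase $m'$ slightly, and then normalize it to one. The sets
$$\Gamma(y):=\{m:\ v^{\mathsf T}P(Av+Bw+\lambda v)+m(Cv+Dw)<0\text{ for all }J\in\mathcal J\}$$
therefore satisfy the conditions of Lemma 3. Let $m(v,w)$ be the selection. Since $w$ is a scalar, we can define
$$W(v,w):=\int_0^wm(v,s)\,\mathrm ds=w\int_0^1m(v,sw)\,\mathrm ds .$$
This function is locally Lipschitz, satisfies $W(sy)=s^2W(y)$, and has $\nabla_wW=m$. Hence (7) holds. ∎

Only the integration in case (c) requires $n_f=1$. With more fast variables the multiplier $m$ still exists, but it need not be a gradient in $w$. Theorem 7(b) shows that this obstruction is real.

**Corollary 6.** *Under Assumption 1, system (1) is strongly monotone w.r.t. a matrix cone of rank $n_r$ for each small $\varepsilon>0$.*

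*Proof.* Replace $P$ by $-I$. For large $\lambda$, (2) holds with $\mu=\lambda-\max_{\mathcal J}\|A_0\|$. The constants in (3) do not depend on $\lambda$, so $\rho>1$ for large $\lambda$. Apply Theorem 5(a). ∎

### B. The Margins Are Sharp

By a *model system* we mean a system (1) with state-space $\Omega=\{|x|\le1\}\times\{|z|\le1\}$, where $(f,g)$ is $C^\infty$ on $\mathbb R^n$ and agrees with a linear map outside a compact subset of $\operatorname{int}\Omega\setminus\{0\}$.

**Theorem 7.** *Let $1\le p<n_r$, $n_f\ge1$, $\phi\in[0,\pi/2)$ and $\rho>0$. Suppose that*

*(a) $\rho<1$, or*

*(b) $n_f\ge2$ and $\rho<(1+\sin\phi)/2$.*

*Then there is a model system that satisfies Assumption 1 with these $p,\phi,\rho$ and, for all small $\varepsilon>0$, is not monotone w.r.t. any $k$-cone with $k<n_r$. In case (b), the set $\mathcal J$ is convex.*

The proof uses two groups of Jacobians. The first forces any cone of rank less than $n_r$ to resemble $\{v^{\mathsf T}Pv\le0\}$. The second drives a vector out of every such cone.

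In this subsection and the next, fix
$$P:=\operatorname{diag}(-I_p,I_{n_r-p}),\qquad\lambda:=3,\qquad \Lambda:=-3I-2P=\operatorname{diag}(-I_p,-5I_{n_r-p}).$$
Each construction uses a fixed matrix $D$ with $D+D^{\mathsf T}\prec0$, and we put $J_0:=\operatorname{diag}(\Lambda,D)$. A compact set of matrices with lower right block $D$ is *$(\mu,\phi_0)$-admissible* if (2) and (3) hold on it with $\bar H=0$, $\bar L=0$, $\alpha=\beta=\kappa=1$ and angle $\phi_0$.

The first lemma realizes prescribed Jacobians by a standard logarithmic cutoff.

**Lemma 8.** *Let $\mathcal M$ be finite, and let $\mathcal J_0$ be a $(\mu,\phi_0)$-admissible set containing the segments $[J_0,J]$ for all $J\in\mathcal M$. Let $0<\rho<\mu$, and let either $\phi>\phi_0$ or $\phi=\phi_0=0$. Then some model system satisfies Assumption 1 with relative margin $\rho$ and angle $\phi$, and has every element of $\mathcal M$ as its Jacobian at an interior point. If $\mathcal J_0$ is convex, then $\mathcal J$ can be taken convex.*

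*Proof.* For each $J_i\in\mathcal M$, choose a closed ball of radius $r$ and center $y_i$ in $\operatorname{int}\Omega\setminus\{0\}$, so that the balls are disjoint. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $\eta>0$, put $\chi(y):=\chi_0(\eta\ln(|y|/r))$ and $\chi(0):=1$. Then $\chi$ is smooth, and
$$|y||\nabla\chi(y)|+|y|^2\|\nabla^2\chi(y)\|=O(\eta).$$

Outside the balls, set $(f,g)=(\Lambda x,Dz)$. In the $i$th ball, write $(v,w):=(x,z)-y_i$ and set
$$f=\Lambda x+\chi(v,w)\big((A_i-\Lambda)v+B_iw\big),\qquad g=Dz+\nabla_w\big(\chi(v,w)\,w^{\mathsf T}C_iv\big).$$
The Jacobian there is $J_0+\chi\,(J_i-J_0)+O(\eta)$, and it equals $J_i$ at $y_i$. The matrix $g_z-D$ is a Hessian, so it is symmetric. Near $\partial\Omega$ neither $|x|$ nor $|z|$ increases, so $\Omega$ is forward invariant for all $\varepsilon>0$.

Let $\mathcal J$ consist of the sums $J+\Delta$, where $J\in\mathcal J_0$, $\|\Delta\|$ is at most the $O(\eta)$ bound above, and the lower right block of $\Delta$ is symmetric. This set is convex if $\mathcal J_0$ is. As $\eta\to0$, (2) and (3) hold on $\mathcal J$ with constants tending to those of $\mathcal J_0$. If $\phi_0=0$, the angle stays zero. For small $\eta$ the relative margin exceeds $\rho$, and enlarging $\beta$ makes it equal to $\rho$. ∎

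For $\delta\in(0,1)$, define the open sets
$$U_\pm:=\{v\in\mathbb R^{n_r}:\ \pm v^{\mathsf T}Pv>\delta|v|^2\}.$$
Consider the matrices $\operatorname{diag}(\Lambda+PZ,D)$ with $Z$ skew-symmetric. They all satisfy (2) with $\mu=2$, because $P(\Lambda+PZ+3I)=-2I+Z$. Let $\mathcal M_\delta$ be a finite set of such matrices whose convex hull contains all those with $\|Z\|\le12/\delta$. In particular, $J_0\in\operatorname{conv}\mathcal M_\delta$. Damped rotations serve a similar purpose in [15, Theorem 4.2].

**Lemma 9.** *There is $\varepsilon_0>0$, depending only on $\delta$ and $D$, with the following property. If $\varepsilon<\varepsilon_0$ and $K$ is a $k$-cone with $k<n_r$ that is invariant under $\mathcal M_\delta$, then*
$$U_-\times\{0\}\subset K,\qquad K\cap(U_+\times\mathbb R^{n_f})=\emptyset .\tag{14}$$

*Proof.* Let $u(t)$ be a $C^1$ curve of unit vectors in $U_+\cup U_-$ with $|\dot u|\le1$. Put
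$$s:=\frac{u^{\mathsf T}P(\Lambda u-\dot u)}{u^{\mathsf T}Pu},\qquad q:=P(\dot u+su-\Lambda u),\qquad Z:=qu^{\mathsf T}-uq^{\mathsf T}.$$
Then $|s|\le6/\delta$ and $u^{\mathsf T}q=0$. Hence $Zu=q$ and $\|Z\|=|q|\le12/\delta$. It follows that $(\Lambda+PZ)u=\dot u+su$, so $v(t)=\exp(\int_0^ts)\,u(t)$ solves $\dot v=(\Lambda+PZ)v$. By Lemma 4(ii), this has two consequences for each sign.

1. *If $(v,w)\in K$ and $v\in U_\pm$, then $(v,0)\in K$.* The constant curve $u=v/|v|$ gives $(v,e^{-st}e^{Dt/\varepsilon}w)\in K$. For small $\varepsilon$, this point tends to $(v,0)$ as $t\to\infty$.

2. *If $(v,0)\in K$ for one $v\in U_\pm$, then $U_\pm\times\{0\}\subset K$.* The unit vectors in $U_\pm$ form an open subset of the sphere that deformation retracts onto the unit sphere of an eigenspace of $P$. So any two of them can be joined, up to sign, by a curve as above.

Write $v=(v_-,v_+)\in\mathbb R^p\times\mathbb R^{n_r-p}$. Suppose that $K$ meets $U_+\times\mathbb R^{n_f}$. Then it contains $U_+\times\{0\}$. If $v_+\ne0$, then $e^{-t\Lambda}v\in U_+$ for large $t$, so invariance under $J_0$ gives $(v,0)\in K$. By closedness $K\supset\mathbb R^{n_r}\times\{0\}$, which contradicts $k<n_r$.

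Finally, $K$ has interior points, so it contains some $(v,w)$ with $v_-\ne0$. For large $t$ we have $e^{t\Lambda}v\in U_-$. Thus $K$ meets $U_-\times\mathbb R^{n_f}$, and therefore contains $U_-\times\{0\}$. ∎

Call $u$ a *null vector* if $|u|=1$ and $u^{\mathsf T}Pu=0$. Suppose that $u$ is null and that a matrix $F$ satisfies $u^{\mathsf T}PFu>0$. Then $v^{\mathsf T}Pv$ changes sign at $t=0$ along $v=e^{tF}u$. So there is $\tau>0$ such that, for all small $\delta$,
$$e^{-\tau F}u\in U_-,\qquad e^{\tau F}u\in U_+ .\tag{15}$$

For $\mu\in(0,1)$, $M>0$ and a null vector $u$, define
$$F_u:=-3I+P\big[uu^{\mathsf T}-\mu I-M(I-uu^{\mathsf T})\big],\qquad J_u:=\begin{bmatrix}F_u&-Pue_1^{\mathsf T}\\ e_1u^{\mathsf T}&-I\end{bmatrix},$$
where $e_1$ is the first standard basis vector of $\mathbb R^{n_f}$.

**Lemma 10.** *Let $D=-I$, and let $u_1,\dots,u_N$ be null vectors with $|u_i^{\mathsf T}u_j|\le1-8/M$ for $i\ne j$. For all small $\delta$, the following hold.*

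*(i) For every choice of one sign per index, $\operatorname{conv}(\mathcal M_\delta\cup\{J_{\pm u_1},\dots,J_{\pm u_N}\})$ is $(\mu,0)$-admissible.*

*(ii) For $\varepsilon<\varepsilon_0$ and each $i$, no $k$-cone with $k<n_r$ is invariant under $\mathcal M_\delta\cup\{J_{u_i},J_{-u_i}\}$.*

*Proof.* (i) Absorb the signs into the $u_i$. Consider a convex combination with weight $t_i$ on $J_{u_i}$ and total weight $t_0$ on $\mathcal M_\delta$. With $\bar u:=\sum_{i\ge1}t_iu_i$, we have
$$H=P\bar ue_1^{\mathsf T},\qquad L=-e_1\bar u^{\mathsf T},\qquad A_0=A-P\bar u\bar u^{\mathsf T}.$$
So the bounds (3) hold. Fix a unit vector $v$, and put $s_i:=u_i^{\mathsf T}v$ and $s_0:=0$. Then
$$v^{\mathsf T}P(A_0+3I)v=-\mu-(2-\mu)t_0-M\sum_{i\ge1}t_i(1-s_i^2)+\Big[\sum_{i\ge0}t_is_i^2-\Big(\sum_{i\ge0}t_is_i\Big)^2\Big].$$
Let $j\ge1$ maximize $|s_j|$. The bracket is a variance, so it is at most
$$\sum_{i\ge0}t_i(s_i-s_j)^2\le t_0+4\sum_{i\ne0,j}t_i .$$
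For $i\ne0,j$, we have $2s_i^2\le s_i^2+s_j^2\le1+|u_i^{\mathsf T}u_j|$, and hence $M(1-s_i^2)\ge4$. Also $2-\mu>1$. Thus $v^{\mathsf T}P(A_0+3I)v\le-\mu$, which is (2).

(ii) The average of $J_{u_i}$ and $J_{-u_i}$ is $\operatorname{diag}(F_{u_i},-I)$, and $u_i^{\mathsf T}PF_{u_i}u_i=1-\mu>0$. Take $\delta$ so small that (15) holds for every pair $(u_i,F_{u_i})$. The flow of the average then carries a point of $U_-\times\{0\}$ into $U_+\times\{0\}$. By Lemma 4(ii), this is incompatible with (14). ∎

*Proof of Theorem 7.* **Case (a).** Choose $\mu\in(\rho,1)$ and a null vector $u$. Apply Lemma 10 with $N=M=1$. The set
$$\mathcal J_0:=\operatorname{conv}(\mathcal M_\delta\cup\{J_u\})\cup\operatorname{conv}(\mathcal M_\delta\cup\{J_{-u}\})$$
is $(\mu,0)$-admissible. Lemma 8, with $\mathcal M:=\mathcal M_\delta\cup\{J_u,J_{-u}\}$, gives a model system. By Lemmas 4(i) and 10(ii), it is not monotone w.r.t. any cone of rank less than $n_r$ when $\varepsilon<\varepsilon_0$.

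**Case (b).** Take $\phi_0=0$ if $\phi=0$, and $\phi_0$ slightly below $\phi$ otherwise. Choose $r\in(0,1)$ and $\mu$ such that
$$\rho<\mu<\theta:=r^2(1+\sin\phi_0)/2 .$$
Regard the first two fast coordinates as a complex number $w$. Let $D$ act on them as multiplication by $d:=-e^{-\mathrm i\phi_0}\cos\phi_0$. Any other fast coordinates are uncoupled, with $D=-I$ on them. Since $-1/d=1+\mathrm i\tan\phi_0$, we have $S=I$, and the angle is $\phi_0$.

Fix a null vector $u$. For $\omega\in\mathbb C$ with $|\omega|\le1$, let $Q_\omega$ be the real coefficient matrix of
$$\dot v=-(3I+\mu P)v-\cos\phi_0\,\operatorname{Im}(\bar\omega w)\,Pu,\qquad \varepsilon\dot w=d\,(w-\omega\,u^{\mathsf T}v).\tag{16}$$
Its blocks $B$ and $C$ are real-linear in $\omega$, and $Lv=-\omega u^{\mathsf T}v$. Hence $\|L\|\le1$ and $\|H\|\le\|B\|/\cos\phi_0\le1$. Moreover, $BL=0$, because $\operatorname{Im}(\bar\omega\omega)=0$.

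Put $F:=-3I+P(\theta uu^{\mathsf T}-\mu I)$. Then $u^{\mathsf T}PFu=\theta-\mu>0$, so we can fix $\tau$ and $\delta$ as in (15). Take a convex polygon in the closed unit disk that contains the disk $\{|\omega|\le r\}$. Let $\mathcal M$ consist of $\mathcal M_\delta$ and the matrices $Q_\omega$ at the vertices of the polygon.

Each element of $\operatorname{conv}\mathcal M$ has the blocks $B,C,D$ of some $Q_\omega$ with $|\omega|\le1$. So it has $A_0=A$, and this is a convex combination of matrices satisfying the second inequality in (2). Thus $\operatorname{conv}\mathcal M$ is $(\mu,\phi_0)$-admissible, and Lemma 8 gives a model system with $\mathcal J$ convex.

Suppose that this system is monotone w.r.t. a $k$-cone $K$ with $k<n_r$, for some $\varepsilon<\varepsilon_0$. By Lemma 4, $K$ is forward invariant for (16) with
$$\omega(t):=r\exp\big(\mathrm i\,\varepsilon^{-1}t\cos\phi_0\big).$$
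In the rotating variable $\tilde w:=\bar\omega w/r$, system (16) is time-invariant:
$$\dot v=-(3I+\mu P)v-r\cos\phi_0\,\operatorname{Im}(\tilde w)\,Pu,\qquad \varepsilon\dot{\tilde w}=(d-\mathrm i\cos\phi_0)\tilde w-d\,r\,u^{\mathsf T}v .$$
The fast equation is exponentially stable, with equilibrium $\tilde w=r\,u^{\mathsf T}v/(1+\mathrm ie^{\mathrm i\phi_0})$. Since
$$-\cos\phi_0\,\operatorname{Im}\frac1{1+\mathrm ie^{\mathrm i\phi_0}}=\frac{\cos^2\phi_0}{2(1-\sin\phi_0)}=\frac{1+\sin\phi_0}2,$$
the reduced model of this linear system is $\dot v=Fv$.

Start at $(e^{-\tau F}u,0)$, which lies in $K$ by (14). By Tikhonov's theorem [16], the slow component converges to the reduced solution on bounded time intervals. So $v(2\tau)\to e^{\tau F}u\in U_+$ as $\varepsilon\to0$. Hence $v(2\tau)\in U_+$ for all $\varepsilon$ below a bound that does not depend on $K$. This contradicts (14). ∎

**Remark 11.** These systems satisfy the remaining hypotheses of [1, Theorem 10]. The origin is an equilibrium. The equation $g=0$ defines $z$ as a smooth function of $x$, since $g_z+g_z^{\mathsf T}$ is uniformly negative-definite. The Jacobian has bounded derivatives in the state, and hence along trajectories for each fixed $\varepsilon$.

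The linear statement [1, Theorem 7] also fails in the original coordinates. In either construction, let $J(t)$ be a smooth periodic path, independent of $\varepsilon$, that visits all of $\mathcal M$ along the segments $[J_0,J]$. Dominance w.r.t. a constant matrix would make the associated $p$-cone invariant under $\mathcal M$, which the proof rules out.

These examples concern cones only. They do not contradict the convergence and Poincaré–Bendixson results of [9], [10].

### C. Cones of Bounded Complexity

A *semialgebraic family* consists of the sets $K_\nu=\{y:(\nu,y)\in\Sigma\}$, $\nu\in\mathbb R^l$, where $\Sigma\subseteq\mathbb R^l\times\mathbb R^n$ is semialgebraic. All matrix cones belong to one such family. So do all sets described by a bounded number of polynomial inequalities of bounded degree.

**Theorem 12.** *Let $n_r\ge3$, $1\le p<n_r$, $n_f\ge1$ and $\rho\in(0,1)$, and fix a semialgebraic family $\{K_\nu\}$. There is a model system that satisfies Assumption 1 with these $p$ and $\rho$, with $\mathcal J$ convex and with $\phi=0$, and has the following property. For all small $\varepsilon>0$, it is not monotone w.r.t. any $K_\nu$ that is a $k$-cone with $k<n_r$.*

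If $n_f=1$ or $\rho>1/2$, Theorem 5 shows that this same system is strongly monotone w.r.t. some $p$-cone. That cone must lie outside the given family.

*Proof.* We use two known facts.

- By Nagumo's theorem [18], a closed set $K$ is invariant under $J$ if and only if $\liminf_{t\downarrow0}t^{-1}\operatorname{dist}(y+tJ^\varepsilon y,K)=0$ for all $y\in K$.
- A semialgebraic family has finite Vapnik–Chervonenkis dimension [19, Ch. 5]. That is, for some $N$, every $N$-element set has a subset that is not its intersection with any member of the family.

Let $\mathcal N_{\nu,\varepsilon}$ be the set of matrices $J$ that satisfy Nagumo's condition for $K_\nu$. This condition is a first-order formula over the reals in $(\nu,\varepsilon,J)$. By the Tarski–Seidenberg theorem, the sets $\mathcal N_{\nu,\varepsilon}$ form a semialgebraic family with parameter $(\nu,\varepsilon)$. Let $N$ be given by the second fact for this family.

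Since $n_r\ge3$, there are $N$ pairwise non-parallel null vectors $u_1,\dots,u_N$. Choose $\mu\in(\rho,1)$, and then $M$ and $\delta$ as in Lemma 10. The matrices $J_{u_i}$ are distinct, so there is $\mathcal I\subseteq\{1,\dots,N\}$ such that
$$\{i:J_{u_i}\in\mathcal N_{\nu,\varepsilon}\}\ne\mathcal I\quad\text{for all }\nu\text{ and all }\varepsilon>0 .\tag{17}$$
Let
$$\mathcal M:=\mathcal M_\delta\cup\{J_{u_i}:i\in\mathcal I\}\cup\{J_{-u_i}:i\notin\mathcal I\}.$$
By Lemma 10(i), $\operatorname{conv}\mathcal M$ is $(\mu,0)$-admissible. Lemma 8 gives a model system with $\mathcal J$ convex.

Suppose that for some $\varepsilon<\varepsilon_0$ this system is monotone w.r.t. a $k$-cone $K_\nu$ with $k<n_r$. By Lemma 4(i), $K_\nu$ is invariant under $\mathcal M$. So $J_{u_i}\in\mathcal N_{\nu,\varepsilon}$ for $i\in\mathcal I$. For $i\notin\mathcal I$, the cone is invariant under $J_{-u_i}$, and Lemma 10(ii) gives $J_{u_i}\notin\mathcal N_{\nu,\varepsilon}$. This contradicts (17). ∎

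We close with an application of Theorem 5(c). It adds a nonlinear actuator and sensor to the mechanical system in [1, Example 11], which is based on [8].

**Example 13.** On $\Omega=\mathbb R^3$, consider
$$\dot x_1=x_2,\qquad\dot x_2=\psi_1(x_1)-\psi_2(z),\qquad\varepsilon\dot z=\psi_3(x_2)-z .$$
The $\psi_i$ are $C^1$, with $\psi_1'\in[-5,2]$, $\psi_2'\in[5,R]$ and $\psi_3'\in[1,R]$ for some $R>5$. Let $\mathcal J$ be the box of Jacobians obtained when the three slopes $s_1,s_2,s_3$ range over these intervals. With $P=\operatorname{diag}(-5,1)$ and $\lambda=2$,
$$A_0=\begin{bmatrix}0&1\\s_1&-s_2s_3\end{bmatrix},\qquad PA_0+A_0^{\mathsf T}P+2\lambda P=\begin{bmatrix}-20&s_1-5\\s_1-5&4-2s_2s_3\end{bmatrix}.$$
The last matrix has determinant at least $120-100>0$, so it is negative-definite and Assumption 1 holds with $p=1$. Here $\rho\le12/((R-5)(R-1))$, which tends to zero as $R$ grows. Nevertheless, for every $R$, Theorem 5(c) gives strong monotonicity w.r.t. a 1-cone for each small $\varepsilon$.

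Every bounded trajectory then converges to an equilibrium. To see this, apply (8) to $y=(\dot x,\dot z)$ along a non-constant trajectory.

- If $V(y(t))\ge0$ for all $t$, then $V$ and $\int_t^\infty|y|^2$ decay exponentially, since $V=O(|y|^2)$.
- Otherwise $y$ eventually stays in $\{V\le0\}$. This cone meets $\{v_1=0\}$ only at the origin, so $|y|=O(|\dot x_1|)$ and $x_1$ is eventually monotone.

In both cases a bounded trajectory has finite length.

## IV. Conclusion

Dominance of the reduced model and contraction of the fast dynamics guarantee a constant cone of rank $n_r$, and in general no smaller rank. We found the relative margins at which rank $p$ becomes guaranteed. Imposing the LMIs on a convex set lowers the threshold from $1$ to $(1+\sin\phi)/2$, and removes it for one fast variable. For $n_r\ge3$, no fixed semialgebraic family of cones achieves any part of this worst-case improvement.

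The cases of equality remain open, as does the threshold for matrix cones when $n_r=2$ and $\mathcal J$ is convex. The Jacobians in our constructions grow as $\rho$ approaches a threshold, and in Theorem 12 also with the complexity of the family. It would be interesting to find the thresholds under a prescribed bound on $\|J\|$.
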